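\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\argmin}{\mathop{\rm argmin}}

\begin{document}

\begin{center}
{\bf\LARGE Doubly Optimal Bandit Learning\\[.2cm] in Almost Every Strongly Concave Game}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study players who repeatedly play an unknown continuous game and see only a noisy value of their own reward. Rewards are smooth and strongly concave in each player's own action. Ba, Lin, Zhang and Zhou showed that, if the game is also \textit{strongly monotone}, optimal regret is compatible with the optimal last-iterate rate of convergence to Nash equilibrium. We remove the monotonicity assumption. We construct an uncoupled algorithm whose regret after $t$ rounds is $\tilde O(\sqrt t)$ against any adversary. If all players use it in a game whose equilibria are regular, the joint action converges to a Nash equilibrium with mean squared error $\tilde O(t^{-1/2})$. Both exponents are optimal. Every strongly monotone game is regular, and every game becomes regular for almost every choice of marginal costs. The equilibria may be multiple, lie on the boundary, or repel gradient dynamics. Without regularity, the same algorithm still converges in the last iterate to the set of equilibria, at a slower rate that is uniform over games. The main tool is a mechanism that keeps no-regret players close to any approximate equilibrium, whether or not it is stable.
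\end{abstract}

\section{Introduction}
A firm that sets prices or quantities day after day seldom knows the game it is playing. It sees its own profit and little else. Online learning offers such a firm an individual guarantee: small regret against the best fixed action, whatever its rivals do. Game theory asks for a collective one: if all firms learn, their actions should approach a Nash equilibrium. A central aim of multi-agent online learning is to obtain both from one algorithm.

Under bandit feedback, Ba, Lin, Zhang and Zhou~\cite{BLZZ} obtained both with the best exponents, and called such an algorithm \textit{doubly optimal}. Their two theorems have very different scope. The $\tilde O(\sqrt t)$ regret bound asks only that a player's reward be smooth and strongly concave in its own action. The $\tilde O(t^{-1/2})$ convergence rate asks that the game be strongly monotone. This is a joint condition on all the rewards, which no player can check. It excludes every game with two equilibria, and every game whose equilibrium is unstable under gradient dynamics.

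Some restriction of this kind might seem unavoidable. Small regret alone leads only to coarse correlated equilibria. Broad families of dynamics cannot reach Nash equilibrium in all games~\cite{HM,MPPS}. A random search can, but searching costs regret, and so does staying at an equilibrium that is known only approximately. This leaves the question: \textit{is double optimality a consequence of monotonicity, or does the hypothesis behind the regret bound already suffice?}

\subsection{Related Work}
For one agent, the one-point gradient estimator comes from~\cite{FKM}. Barrier-based sampling gives regret $\tilde O(\sqrt t)$ for smooth and strongly concave rewards~\cite{HL,BLZZ}, matching the lower bound of~\cite{Shamir}.

In strongly monotone games, the mean squared error $O(t^{-1/3})$ of~\cite{BLM} was improved to $\tilde O(t^{-1/2})$ in~\cite{BLZZ} and, under additional smoothness, in~\cite{DFR}. Tatarenko and Kamgarpour~\cite{TK} obtained the rate $t^{-1/2}$ for strongly variationally stable equilibria. Merely monotone games are studied in~\cite{DWY}, and double optimality with gradient feedback in~\cite{CZ,JLZ}. All of this work assumes that the gradient field never points away from equilibrium. Payoff-based convergence without rates is known for some other structured classes~\cite{BBF}. Recently, optimal regret was combined with last-iterate convergence in known competitive $2\times2$ games for players who see only action counts~\cite{CSF}.

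A separate literature reaches equilibrium in finite games by trial and error. Regret testing~\cite{FY,GL} and satisficing paths~\cite{YAPY} are the closest to this paper. Our search takes from them the rule that only dissatisfied players move. It takes from~\cite{YAPY} the argument that enlarges the dissatisfied set and then solves the game among its members. Those works give neither an adversarial regret bound nor an optimal rate.

\subsection{Our Contributions}
We give one algorithm with three guarantees.
\begin{enumerate}
\item Its regret is $\tilde O(\sqrt t)$ against any adversary. Up to logarithms, the dependence on all parameters is that of~\cite{BLZZ} (Theorem~\ref{thm:regret}).
\item In every regular game, and hence in almost every game, the action profile played in round $t$ has mean squared distance $\tilde O(t^{-1/2})$ from a Nash equilibrium (Theorem~\ref{thm:regular}).
\item In every smooth and strongly concave game, the expected Nash gap in round $t$ tends to zero at a uniform rate (Theorem~\ref{thm:all}).
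\end{enumerate}
The uniform rate can be made polynomial at an arbitrarily small cost in the exponent of the second guarantee. Its exponent is then of order $1/n$, where $n$ is the total dimension, and this order is best possible (Proposition~\ref{prop:lower}). The players share a clock and know $n$, as in~\cite{BLZZ}. They do not communicate, observe one another, or share random bits.

The proof has two main parts. The first shows that no-regret players can stay near an unstable equilibrium. Each player follows an adviser until it has evidence that its own no-regret learner does better. If the advice is close to equilibrium, strong concavity allows such evidence only when the learner is itself close to the advice. Each defection therefore multiplies the displacement by at most a constant, and each player defects at most once before all return to their advisers. The second part is an adviser that halves the distance to a regular equilibrium using polylogarithmically many tests. A degree argument shows that the players need not tell one another when they are satisfied.

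Our optimality claims for convergence concern the exponent of $t$. The constants are very large, and we do not recover the polynomial dependence on the dimension that~\cite{BLZZ} obtain in monotone games.

\section{Single-Agent Learning with Bandit Feedback}\label{sec:SA}
Let $\X\subset\br^n$ be convex and compact with nonempty interior. In round $t$ an adversary, knowing the past, picks a $\beta$-strongly concave function $u^t$ on $\X$ with $\ell$-Lipschitz gradient. The player picks $x^t\in\X$ and observes $U^t\in[-L,L]$ with conditional mean $u^t(x^t)$. The regret is
\[
\mathrm{Reg}_t=\max_{p\in\X}\ \E\sum_{s\le t}\big(u^s(p)-u^s(x^s)\big).
\]
Before acting, the player receives \textit{advice} $y^t\in\X$. In this section the advice is arbitrary.

\subsection{The Barrier Learner}
Let $R$ be a $\nu$-self-concordant barrier for $\X$, with minimizer $\bar x$ and Bregman divergence $D_R$. For $p\in\X$ and $m\ge1$, put $p^{[m]}=(1-\frac1m)p+\frac1m\bar x$. Then $R(p^{[m]})-R(\bar x)\le\nu\log m$~\cite{NN}.

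We use the mirror descent step of~\cite{BLZZ} as a subroutine, called the \textit{learner}. It has a step size $\eta$, an interior point $w$, and a weight $\mu\ge\beta$. It draws $\xi$ uniformly from the unit sphere and forms the \textit{probe}
\[
\hat w=w+A\xi,\qquad A=\big(\nabla^2R(w)+\eta(\mu+\beta)I\big)^{-1/2}.
\]
The probe lies in the Dikin ellipsoid at $w$, and hence in $\X$. Given feedback $Y\in\br$, the learner sets $\hat v=nYA^{-1}\xi$ and $\mu^+=\mu+\beta$, and moves to
\[
w^+=\argmin_{w'}\Big\{-\eta\langle\hat v,w'\rangle+\tfrac{\eta\mu^+}{2}\|w'-w\|^2+D_R(w',w)\Big\}.
\]
Its potential at an interior point $p$ is $\Phi(p)=\eta^{-1}(1+D_R(p,w))+\frac\mu2\|w-p\|^2$. We write $\Phi^+$ for the potential after the step.

\begin{lemma}\label{lem:step}
Let $f$ be $\beta$-strongly concave with $\ell$-Lipschitz gradient, and fixed before $\xi$ is drawn. Suppose that $\E[Y\mid\xi]=f(\hat w)$ and $\eta n|Y|\le\frac12$. Then
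\[
\Phi^+(p)\le\Phi(p)+\E f(\hat w)-f(p)+\frac{2\ell}{\eta\mu}+2\eta n^2Y^2+\Delta,\qquad\text{where }\E\Delta=0 .
\]
If $|Y|\le\bar L$, then $|\Delta|\le4\eta n\bar L\,\Phi(p)$.
\end{lemma}
The inequality is essentially the descent lemma of~\cite{BLZZ}. The bound on $\Delta$ will give high-probability estimates.

To \textit{recenter} the learner is to replace $w$ by the minimizer of $\eta^{-1}R+\frac\mu2\|\cdot-w\|^2$. The new potential at a point equals $\eta^{-1}$ plus the suboptimality of that point in this problem. So, with $w$ the old point, recentering gives
\begin{equation}\label{eq:recenter}
\Phi(p^{[m]})\le\eta^{-1}(1+\nu\log m)+\tfrac\mu2\|w-p^{[m]}\|^2 .
\end{equation}

\subsection{Algorithm and Regret Bound}
Algorithm~\ref{alg:guard} tries the probe with a probability that decreases with the learner's distance from the advice. It keeps one account $Q_j$ for each scale of that distance, recording the evidence that the learner does better. When an account overflows, the player \textit{defects} to its learner for the rest of the epoch.

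\begin{algorithm}[ht]
\caption{Barrier Bandit Learning with Advice}\label{alg:guard}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $w=\bar x$ and $\mu=\beta$.
\FOR{epochs $k=1,2,\ldots$}
\STATE set $T=2^{k-1}$, $\eta=1/(16nL\sqrt{kT})$ and $\underline d=4nL/(\beta\sqrt T)$.
\STATE recenter, set all $Q_j=0$, and set the status to \textit{following}.
\FOR{$t=T,\ldots,2T-1$}
\STATE receive $y^t$, draw a probe $\hat w$, and set $d_t=2\underline d+\|w-y^t\|^2$.
\STATE set $\pi_t=\underline d/d_t$ if following, and $\pi_t=1$ otherwise.
\STATE draw $I\sim\mathrm{Bernoulli}(\pi_t)$; play $x^t=\hat w$ if $I=1$, and $x^t=y^t$ if $I=0$.
\STATE observe $U^t$ and update the learner with $Y=U^tI/\pi_t$.
\STATE report $Z^t=U^t(1-I)/(1-\pi_t)$ to the adviser if following, and $Z^t=0$ otherwise.
\IF{following}
\STATE add $Y-U^t+\beta d_t/32$ to $Q_j$, where $j=\lfloor\log_2(1/\pi_t)\rfloor$.
\STATE if $Q_j>17Lk\sqrt T$, set the status to \textit{defected} and recenter.
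\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:regret}
For every adviser, every adversary and every $t\ge2$, Algorithm~\ref{alg:guard} satisfies
\[
\mathrm{Reg}_t=O\big(nL(\nu+\ell/\beta)\sqrt t\,\log^2t\big),
\]
where the implied constant is absolute.
\end{theorem}
\begin{remark}
Falling back on a safe algorithm when regret grows is a familiar device~\cite{DDK}. It is normally tuned so that the fallback never occurs in self-play. We cannot do that, because the advice may have regret far above $\sqrt t$. Defections can occur in self-play, and we must show that they do little harm.
\end{remark}
Lemma~\ref{lem:step} and Theorem~\ref{thm:regret} are proved in Appendices~\ref{app:step} and~\ref{app:regret}.

\section{Multi-Agent Learning with Bandit Feedback}
\subsection{Basic Definition and Notation}
Player $i\in\{1,\ldots,N\}$ has an action set $\X_i\subset\br^{n_i}$ with a $\nu_i$-self-concordant barrier $R_i$, as in Section~\ref{sec:SA}. From now on $\X=\prod_i\X_i$ and $n=\sum_in_i$. We rescale so that $\X$ has diameter at most $1$.

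\begin{definition}
A game $\G$ with continuous rewards $u_i:\X\to[-L,L]$ is smooth and strongly concave if each $u_i$ is $\beta$-strongly concave in $x_i$ and each $v_i=\nabla_iu_i$ is $\ell$-Lipschitz on $\X$.
\end{definition}
All games below are of this kind. Players randomize independently. Player $i$ observes only $U_i^t\in[-L,L]$, whose mean is $u_i(x^t)$ given the past and all the players' current draws. We write $b_i(x_{-i})$ for the best response, and
\[
\Gap_i(x)=u_i(b_i(x_{-i}),x_{-i})-u_i(x),\qquad\Gap(x)=\sum_i\Gap_i(x).
\]
The Nash equilibria are the zeros of $\Gap$. Constants $C$ depend only on the \textit{data} $((\X_i,\nu_i)_i,\beta,\ell,L)$ and may change from line to line. Constants $C_\G$ may also depend on the game.

\begin{lemma}\label{lem:basic}
The maps $b_i$, $\Gap_i$ and $u_i(\cdot,x_{-i})$ are $C$-Lipschitz, and $\frac\beta2\|x_i-b_i(x_{-i})\|^2\le\Gap_i(x)$. For $x,y\in\X$ and $p\in\X_i$,
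\begin{equation}\label{eq:robust}
u_i(p,x_{-i})-u_i(y_i,x_{-i})\le2\Gap_i(y)+\tfrac{2\ell^2}{\beta}\|x_{-i}-y_{-i}\|^2-\tfrac\beta8\|p-y_i\|^2 .
\end{equation}
\end{lemma}

\subsection{Regular Games}
Let $\Pi$ be the Euclidean projection onto $\X$, which acts player by player, and let $v=(v_i)_i$. Robinson's normal map~\cite{Rob} is
\[
H(\zeta)=\zeta-\Pi\zeta-v(\Pi\zeta),\qquad\zeta\in\br^n .
\]
It is Lipschitz. Its zeros are the points $\zeta^\star=x^\star+v(x^\star)$ with $x^\star$ an equilibrium, and then $\Pi\zeta^\star=x^\star$.

\begin{definition}\label{def:regular}
A game is regular if, for each zero $\zeta^\star$ of $H$, there is $\kappa>0$ such that, as $s\to0$,
\[
\|H(\zeta)-H(\zeta')\|\ge\kappa\|\zeta-\zeta'\|-o(s)\qquad\text{uniformly over }\zeta,\zeta'\text{ within distance }s\text{ of }\zeta^\star .
\]
\end{definition}
The condition holds at $\zeta^\star$ whenever $H$ has an invertible derivative there. It places no sign restriction on eigenvalues.

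\begin{lemma}\label{lem:error}
A regular game has finitely many equilibria, and every $x\in\X$ is within $C_\G\sqrt{\Gap(x)}$ of one of them.
\end{lemma}

\begin{example}[Strongly Monotone Games]\label{ex:monotone}
Suppose that $\sum_i\lambda_i\langle v_i(x)-v_i(x'),x_i-x_i'\rangle\le-\beta_0\|x-x'\|^2$ for all $x,x'$, with $\lambda_i,\beta_0>0$. This is the class studied in~\cite{BLZZ}. Such games are regular.
\end{example}
\begin{example}[Almost Every Game]\label{ex:generic}
Fix any game. For Lebesgue-almost every $\theta\in\br^n$, the game with rewards $u_i(x)+\langle\theta_i,x_i\rangle$ is regular. In particular, a Cournot market with nonlinear demand and smooth, strongly concave profits is regular for almost every vector of marginal costs.
\end{example}
\begin{example}[Pricing with Arbitrary Cross Effects]
Let $u_i(x)=x_i(\theta_i+\sum_ja_{ij}x_j)$ on a box, with $a_{ii}<0$. In~\cite{BLZZ} the matrix $(a_{ij}+a_{ji})$ must be negative definite. By Example~\ref{ex:generic}, any cross effects give a regular game for almost every $\theta$. For a concrete case, take three players on $[0,1]$ with $u_i=x_i(2-x_i/2-3x_{i+1})$, indices modulo $3$. The only equilibrium is $(\frac12,\frac12,\frac12)$. The Jacobian of $v$ has the eigenvalue $-4$ and two eigenvalues of real part $\frac12$. The game is regular, and its equilibrium is unstable under gradient dynamics.
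\end{example}
Appendix~\ref{app:examples} proves the two lemmas and the first two examples.

\subsection{Algorithm}
Player $i$ runs Algorithm~\ref{alg:guard} on $\X_i$, with $n_i$ in place of $n$, and with the following adviser. Fix $\alpha\in[0,\frac1{60}]$; the main case is $\alpha=0$. In epoch $k$, with $T=2^{k-1}$, set
\[
B=\max\{k,\lfloor T^\alpha\rfloor\},\qquad K=B^{1/(16n)},\qquad\delta^2=B^{17}/\sqrt T,\qquad r_{\min}=B^4\delta .
\]
The adviser keeps a \textit{base point} $z_i$, initially arbitrary. It passes through \textit{levels} $l=0,1,\ldots$ with tolerance $r=2^{-l}K^{-6}$, as long as $r\ge r_{\min}$. The radius of a level is $\rho=1$ if $l=0$, and $\rho=K^4r$ otherwise. We also set
\[
q=\delta^2/\rho^2,\qquad m=\lceil B^9/r^4\rceil,\qquad\tau=\lceil2m/q\rceil,\qquad\iota=r^2/(2B^3).
\]
A \textit{period} is a block of $\tau$ rounds. Experiments at distance up to $\rho$ are made with probability $q$, so their mean square is at most $\delta^2$ at every level.

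\paragraph{Menus.} Each level starts by building a finite list $\M_i\subset\X_i$ that contains $z_i$. At level $0$ the other items form an $(r^2/K)$-net of $\X_i$ of minimum size, and all items are called \textit{near}.

At later levels there is one further item for each \textit{tilt} $\theta\in(r/K)\mathbb Z^{n_i}$ with $\|\theta\|\le K^3r$. Exactly $B$ periods are reserved for building them, one per tilt, and in unused periods the advice is $z_i$. For a given $\theta$, start a fresh learner on $\{w\in\X_i:\|w-z_i\|\le\rho\}$. It uses the $(\nu_i+1)$-self-concordant barrier $R_i(w)-\log(\rho^2-\|w-z_i\|^2)$ and starts at its minimizer, with
\[
\mu=\beta,\qquad\eta=1/(16n_i\bar L\sqrt{km}),\qquad\bar L=2L+1 .
\]
Until this learner has made $m$ steps, do the following in each round with probability $q$: advise its probe $\hat w$, and update it with feedback $Z_i^t+\langle\theta,\hat w-z_i\rangle$. In all other rounds advise $z_i$. The item is the average of the $m$ probes, or $z_i$ if the period ends first. An item is \textit{near} if it is within $Kr$ of $z_i$.

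These items are approximate best responses to tilted rewards. Unlike points of a grid, they lose only $O(\rho^2)$ in reward even at a boundary equilibrium.

\paragraph{Tests.} Suppose that each player has a candidate $c_i\in\M_i$. A test estimates
\[
g_i(c)=\max_{p\in\M_i}u_i(p,c_{-i})-u_i(c)
\]
while the candidates are played only rarely. It takes $n$ periods, indexed by $h=0,\ldots,n-1$. In each round of period $h$, draw $\tilde y_i=c_i$ with probability $\sigma_h=h/(nK)$, and $\tilde y_i=z_i$ otherwise. Advise $\tilde y_i$ with probability $1-q$. With probability $q$, \textit{sample} a uniformly random item and advise it. Let $\gamma_h$ be the Lagrange weights for which $P(1)=\sum_h\gamma_hP(\sigma_h)$ whenever $P$ is a polynomial of degree less than $n$. The estimate is
\[
\hat g_i=\max_{p\in\M_i}\sum_h\gamma_h\big(\hat u_h(p)-\hat u_h(c_i)\big),\qquad
\hat u_h(p)=\frac{|\M_i|}{q\tau}\sum_{t\text{ in period }h}Z_i^t\,\mathbf 1\{p\text{ is sampled in round }t\}.
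\]
Extrapolation in a participation probability is also used in experiments with interference~\cite{CEY}.

\begin{algorithm}[ht]
\caption{Multiscale Adviser of Player $i$ in Epoch $k$}\label{alg:adviser}
\begin{algorithmic}[1]
\FOR{each level}
\STATE build $\M_i$ and set $c_i=z_i$.
\FOR{attempts $a=1,\ldots,B^3$}
\STATE set $\vartheta_a=r^2/2+(a-1)\iota$ and become \textit{content}.
\FOR{$B^2$ repetitions}
\STATE if \textit{searching}, draw $c_i$ uniformly from $\M_i$.
\STATE run a test, and become \textit{searching} if $\hat g_i>\vartheta_a$.
\ENDFOR
\STATE if searching, draw $c_i$ uniformly from the near items.
\ENDFOR
\STATE set $z_i\leftarrow c_i$.
\ENDFOR
\STATE advise $z_i$ until the epoch ends.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:adviser} combines these components. Any work that does not fit into its allotted rounds is dropped. This affects only boundedly many epochs.

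\subsection{Finite-Time Last-Iterate Convergence Rate}
Suppose that all players run Algorithms~\ref{alg:guard} and~\ref{alg:adviser}. Put $B(t)=\max\{\log t,t^\alpha\}$.

\begin{theorem}\label{thm:regular}
In every regular game there is a random Nash equilibrium $x^\star$ such that, for all $t\ge1$,
\[
\E\|x^t-x^\star\|^2\le C_\G\,\frac{B(t)^{26}}{\sqrt t}.
\]
In particular, for $\alpha=0$ the error is $\tilde O(t^{-1/2})$.
\end{theorem}
\begin{theorem}\label{thm:all}
In every game, $\E\,\Gap(x^t)\le C\,B(t)^{-1/(16n)}$ for all $t\ge1$.
\end{theorem}
\begin{remark}
Both bounds concern the actions actually played, in every round, including rounds of exploration. By compactness, Theorem~\ref{thm:all} implies that the distance from $x^t$ to the set of equilibria tends to zero in mean square. For $\alpha>0$ the two rates are $t^{-1/2+26\alpha}$ and $t^{-\alpha/(16n)}$. Theorem~\ref{thm:regret} holds for every $\alpha$. We have not optimized the numbers $16$ and $26$.
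\end{remark}

The next proposition shows that the exponent $\frac12$ is optimal, and that a uniform exponent must be $O(1/n)$. Part (a) is a bounded-noise version of the argument of~\cite{Shamir}. Part (b) follows from a theorem of Chen and Teng~\cite{CT}.

\begin{proposition}\label{prop:lower}
(a) For every algorithm and every $t$, there is a one-player game $u(x)=-\frac12(x-x^\star)^2$ on $[-\frac12,\frac12]$, with observations in $\{\pm1\}$, in which $\sum_{s\le t}\E(x^s-x^\star)^2\ge\sqrt t/128$.

(b) For each even $n\ge4$ there are data and a constant $c>0$ with the following property. For every algorithm, even a centralized one with exact feedback, and every large $t$, some two-player game has $\E\,\Gap(x^t)\ge c\,t^{-4/(n-2)}$.
\end{proposition}

The upper bounds rest on two lemmas, each about a single epoch. Put
\[
\omega=\sqrt{k/T},\qquad\Gamma_t=\sum_{s=T}^{t-1}\big(\Gap(y^s)+\omega\big).
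\]
The first lemma holds for arbitrary advisers and needs no regularity.

\begin{lemma}\label{lem:shadow}
There is $c_0>0$, depending only on the data, such that the following hold.
\begin{enumerate}
\item[(i)] Outside an event of probability $C/T$, nobody defects before any round $t$ with $\Gamma_t\le c_0\sqrt T$.
\item[(ii)] Fix a round $t_0$ of the epoch and $\varepsilon\ge k^2/\sqrt T$. Let $z\in\X$ and an event $\mathcal A$ be determined before round $t_0$. Suppose that on $\mathcal A$ we have $\Gamma_{t_0}\le c_0\sqrt T$, $\Gap(z)\le\varepsilon$, and $\Gap(y^t)+\|y^t-z\|^2\le\varepsilon$ for $t_0\le t<2T$. Then
\[
\E\big[\mathbf 1_{\mathcal A}\|x^t-z\|^2\big]\le C\varepsilon\qquad\text{for }t_0\le t<2T .
\]
\end{enumerate}
\end{lemma}
\begin{remark}
Give the constant advice $z$, and take a limit point of the expected empirical distribution of play. Theorem~\ref{thm:regret} and Lemma~\ref{lem:shadow} then yield an exact coarse correlated equilibrium under which $\E\|x-z\|^2\le C\,\Gap(z)$. Thus every approximate Nash equilibrium lies close to a distribution of play with no regret at all.
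\end{remark}

Call a test \textit{accurate} if $|\hat g_i-g_i(c)|\le\iota/3$ for all $i$. Call a level \textit{successful} if all its tests are accurate and, at its end, nobody has defected, $\Gamma\le c_0\sqrt T$, and the new base point satisfies $\Gap_i(z)\le2r^2$ for all $i$.

\begin{lemma}\label{lem:search}
For $k\ge C$, all levels end before the epoch does, and level $0$ is successful with probability at least $1-C/T$. If the game is regular and $k\ge C_\G$, then all levels are successful with probability at least $1-C/T$.
\end{lemma}
The proofs of the two lemmas, the two theorems and the proposition are in Appendices~\ref{app:shadow}--\ref{app:lower}.

\section{Concluding Remarks and Future Directions}
Smoothness and strong concavity in one's own action are enough for double optimality in almost every game. They are enough for optimal regret together with last-iterate convergence in every game. Monotonicity gives good constants and a simple algorithm, but generically it does not change the exponents.

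Our algorithm is not practical. For $\alpha=0$, the analysis takes effect only after a number of rounds that is at least doubly exponential in $n$, and we report no experiments. It would be valuable to find nonmonotone classes in which Algorithm~\ref{alg:guard} can be paired with an efficient adviser. We also leave open the exact uniform exponent, and whether a polynomial uniform rate can be attained with no loss in the exponent for regular games.

\appendix
\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
We use two facts about a self-concordant function $\Psi$ and its local norm $\|\cdot\|_w$~\cite[Chapter~5]{Nes}. First, if the Newton decrement at $w$ is $\lambda\le\frac12$, then the minimizer is within local distance $2\lambda$ of $w$. Second, with $s=\|p-w\|_w$, we have $D_\Psi(p,w)\ge s-\log(1+s)\ge(s-1)/2$.

Let $\Psi=R+\frac{\eta\mu^+}2\|\cdot\|^2$, so that $\nabla\Psi(w^+)=\nabla\Psi(w)+\eta\hat v$. The three-point identity gives
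\[
D_\Psi(p,w^+)\le D_\Psi(p,w)+\eta\langle\hat v,w^+-p\rangle .
\]
The update problem has Newton decrement $\eta\|A\hat v\|=\eta n|Y|\le\frac12$ at $w$. Hence
\begin{equation}\label{eq:move}
\|A^{-1}(w^+-w)\|\le2\eta n|Y|\le1 ,
\end{equation}
and therefore
\[
\Phi^+(p)\le\Phi(p)+\tfrac\beta2\|w-p\|^2+2\eta n^2Y^2+\langle\hat v,w-p\rangle .
\]
By the divergence theorem, $\E\hat v=\E\nabla f(w')$, where $w'$ is uniform in the ellipsoid $\{w+A\xi':\|\xi'\|\le1\}$. Write $w-p=(w'-p)+(w-w')$. Strong concavity for the first part, smoothness for the second, and Jensen's inequality give
\[
\langle\E\hat v,w-p\rangle\le f(w)-f(p)-\tfrac\beta2\|w-p\|^2+\ell\|A\|^2 .
\]
Also $f(w)\le\E f(\hat w)+\frac\ell2\|A\|^2$ and $\|A\|^2\le1/(\eta\mu)$. This proves the inequality with $\Delta=\langle\hat v-\E\hat v,w-p\rangle$.

Finally, the second fact applied to $R$, together with $\mu^+\le2\mu$, gives
\[
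\|A^{-1}(w-p)\|\le1+2D_R(p,w)+\sqrt{2\eta\mu}\,\|w-p\|\le2\eta\Phi(p).
\]
If $|Y|\le\bar L$, then $|\langle\hat v,w-p\rangle|\le2\eta n\bar L\Phi(p)$, and the bound on $\Delta$ follows.

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
Strong concavity and $|u^s|\le L$ imply $\beta\,\mathrm{diam}(\X)^2\le16L$. Hence $1/\pi_s\le6\sqrt T$ and $\eta n|Y|\le\frac38$. Lemma~\ref{lem:step} therefore applies in every round $s$, conditionally on the past and the advice, with $f=u^s$ and $\mu=\beta s$. While the player is following,
\[
2\eta n^2\E Y^2\le2\eta n^2L^2d_s/\underline d\le\beta d_s/32 .
\]
Fix $p\in\X$ and let $p'=p^{[t]}$. By concavity, replacing $p$ by $p'$ costs at most $2L$ in total. The lemma gives
\[
\E[u^s(p')-U^s]\le\E[\Phi(p')-\Phi^+(p')]+\frac{2\ell}{\eta\beta s}+\E[e_s].
\]
Here $e_s=Y-U^s+\beta d_s/32$ if the player is following, and $e_s=2\eta n^2L^2$ otherwise.

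In the first case $e_s$ is exactly the amount added to an account, and it is at most $6L\sqrt T+nL$. An epoch uses at most $3k$ accounts, and each is at most $17Lk\sqrt T$ before its last increment. An epoch also has at most two recenterings. By~\eqref{eq:recenter}, each raises $\Phi(p')$ by at most $\eta^{-1}(1+\nu\log t)$, including the effect of a change in $\eta$. The initial quadratic term is at most $8L$.

After telescoping, epoch $k$, or any initial part of it, contributes
\[
O\big(nL\sqrt{kT}\,(\nu\log t+\ell/\beta)+Lk^2\sqrt T+knL\big).
\]
Summing over the epochs with $T\le t$ proves the theorem.

\section{Proofs of Lemmas~\ref{lem:basic} and~\ref{lem:error} and of the Examples}\label{app:examples}
\paragraph{Lemma~\ref{lem:basic}.} The statements about $b_i$ are standard consequences of strong concavity. Since $|u_i|\le L$, $v_i$ is Lipschitz and $\X_i$ contains a ball, we have $\|v_i\|\le C$. The identity
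\[
u_i(p,x_{-i})-u_i(y_i,x_{-i})=\int_0^1\langle v_i(y_i+s(p-y_i),x_{-i}),\,p-y_i\rangle\,ds
\]
gives the remaining Lipschitz bounds. It also shows that
\begin{equation}\label{eq:cross}
x_{-i}\mapsto u_i(p,x_{-i})-u_i(y_i,x_{-i})\quad\text{is }\ell\|p-y_i\|\text{-Lipschitz}.
\end{equation}
Strong concavity at the midpoint of $p$ and $y_i$ gives $u_i(p,y_{-i})-u_i(y)\le2\Gap_i(y)-\frac\beta4\|p-y_i\|^2$. Now~\eqref{eq:cross} and Young's inequality give~\eqref{eq:robust}.

\paragraph{Lemma~\ref{lem:error}.} Given $x$, write $b_i=b_i(x_{-i})$ and put $\zeta_i=b_i+v_i(b_i,x_{-i})$. Then $\Pi\zeta=b$ and $\|H(\zeta)\|\le C\|x-b\|\le C\sqrt{\Gap(x)}$. All such points $\zeta$, and all zeros of $H$, lie in a fixed compact set.

Regularity gives $\|H(\zeta)\|\ge\frac\kappa2\|\zeta-\zeta^\star\|$ in a neighborhood of each zero $\zeta^\star$. The zeros are thus isolated, and so finite in number. On the rest of the compact set, $\|H\|$ has a positive lower bound. Hence $\zeta$ is within $C_\G\|H(\zeta)\|$ of a zero. Applying $\Pi$ finishes the proof.

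\paragraph{Example~\ref{ex:monotone}.} Let $x=\Pi\zeta$ and $\theta=H(\zeta)$, and define $x',\theta'$ from $\zeta'$ in the same way. The vector $v_i(x)+\theta_i=\zeta_i-x_i$ is normal to $\X_i$ at $x_i$. Hence
\[
\langle v_i(x)-v_i(x')+\theta_i-\theta_i',\,x_i-x_i'\rangle\ge0 .
\]
Multiplying by $\lambda_i$ and summing gives $\beta_0\|x-x'\|\le(\max_i\lambda_i)\|\theta-\theta'\|$. Since $\zeta=x+v(x)+\theta$, Definition~\ref{def:regular} holds globally and with no error term. In particular, $C_\G$ can be taken uniform over strongly monotone games with given parameters.

\paragraph{Example~\ref{ex:generic}.} The perturbed game has normal map $H-\theta$. Let $E$ be the set where $H$ has no derivative or a singular one. By Rademacher's theorem and the area formula, $H(E)$ is a null set. If $\theta\notin H(E)$, then $H-\theta$ has an invertible derivative at each of its zeros.

\section{Proof of Lemma~\ref{lem:shadow}}\label{app:shadow}
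Let $\E_t$ condition on the past and on $y^t$. In Algorithm~\ref{alg:guard} we have $\|A\|^2\le1/(\eta\beta T)\le C\omega$ and $\underline d\le C\omega$. So a player who is following satisfies
\begin{equation}\label{eq:follow}
\E_t\|x_i^t-y_i^t\|^2\le\underline d+\|A\|^2\le C\omega .
\end{equation}

\paragraph{The accounts.} Fix a following player $i$. By~\eqref{eq:robust}, $\pi_t\le\frac12$ and $\E_t\|\hat w-y_i^t\|^2\ge\|w-y_i^t\|^2$,
\[
\E_t[Y-U_i^t]=(1-\pi_t)\,\E_t\big[u_i(\hat w,x_{-i}^t)-u_i(y_i^t,x_{-i}^t)\big]\le S_t-\beta d_t/16 ,
\]
where $S_t=C(\Gap(y^t)+\E_t\|x^t-y^t\|^2+\omega)$. Let $\chi=1/(16L\sqrt T)$. Then $\chi|Y-U_i^t|\le\frac38$ and
\[
\chi\,\E_t(Y-U_i^t)^2\le\chi L^2/\pi_t\le\beta d_t/64 .
\]
Recall that $e^x\le1+x+x^2$ for $x\le1$. It follows that, summing over the rounds charged to a fixed account,
\[
\exp\Big(\chi\sum_s\big(Y-U_i^s-S_s+3\beta d_s/64\big)\Big)
\]
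is a supermartingale. Apply Ville's inequality to each player and each account. Outside an event of probability $3Nke^{-k}\le C/T$, at all times and for all players and accounts,
\begin{equation}\label{eq:account}
Q_j\le16Lk\sqrt T+\sum_{s\text{ charged to }j}\big(S_s-\beta d_s/64\big).
\end{equation}

\paragraph{Part (i).} Up to and including the round of the first defection, \eqref{eq:follow} gives $S_s\le C(\Gap(y^s)+\omega)$. Choose $c_0=L/C$ with this constant. If $\Gamma_t\le c_0\sqrt T$ and the first defection came before round $t$, the sum in~\eqref{eq:account} would then be at most $L\sqrt T$. No account could exceed $17Lk\sqrt T$, a contradiction.

\paragraph{Part (ii).} Let $z_i'=z_i^{[T]}$. At the start of round $t\ge t_0$, define
\[
V_t=\varepsilon T+\sum_{i\text{ defected}}\Phi_i(z_i').
\]
Let $\Delta_t$ be the sum over these players of the noise terms in Lemma~\ref{lem:step}. Since $|Y|\le L$ for them, $|\Delta_t|\le V_t/(4\sqrt{kT})$. By the maximal Azuma inequality, all partial sums of $\sum_t\Delta_t/V_t$ lie in $[-1,1]$, outside an event of probability $2e^{-8k}$. We work on $\mathcal A$ and assume this bound and~\eqref{eq:account}. By part (i), $V_{t_0}=\varepsilon T$.

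A defected player has $\|w_i-z_i'\|^2\le2\Phi_i(z_i')/(\beta T)$. A following player obeys~\eqref{eq:follow}. Therefore
\begin{equation}\label{eq:V}
\E_t\|x^t-z\|^2+S_t\le CV_t/T .
\end{equation}
Since $\Gap(z')\le C\varepsilon$, inequality~\eqref{eq:robust} now gives
\[
\E_t[u_i(\hat w_i,x_{-i}^t)-u_i(z_i',x_{-i}^t)]\le CV_t/T .
\]
The other two error terms in Lemma~\ref{lem:step} are at most $C\omega\le CV_t/T$. So, apart from new defections, $V_{t+1}\le V_t\exp(C/T+\Delta_t/V_t)$.

Suppose that player $i$ defects in round $t\ge t_0$ through account $j$. The rounds before $t_0$ contribute at most $L\sqrt T$ to the sum in~\eqref{eq:account}. Hence some round $s\in[t_0,t]$ charged to $j$ has $\beta d_s/64<S_s$. Rounds $s$ and $t$ are charged to the same account, so
\[
d_t\le2d_s\le CV_s/T .
\]
By~\eqref{eq:move}, the learner's step in round $t$ has squared length at most $C\omega$. After recentering, \eqref{eq:recenter} thus gives
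\[
\Phi_i(z_i')\le C\big(k^{3/2}\sqrt T+T(d_t+\varepsilon)\big)\le C\max_{t_0\le s\le t}V_s .
\]

Over any stretch of rounds without a defection, $V$ grows by a factor of at most $e^{C+2}$. Each defection multiplies its running maximum by at most $C$, and there are at most $N$ defections. Hence $V_t\le C\varepsilon T$ throughout the epoch. Now take expectations in~\eqref{eq:V}. The excluded events contribute at most $C/T\le C\varepsilon$.

\section{Proof of Lemma~\ref{lem:search}}\label{app:search}
Since $B\ge k$, both $B$ and $K$ tend to infinity with $k$. We take $k\ge C$ at level $0$, and $k\ge C_\G$ wherever regularity is used. In Steps 1--5 we analyze the process with the defection rule switched off. Then~\eqref{eq:follow} always holds, $|Z_i^t|\le2L$, and $Z_i^t$ has conditional mean $u_i(y_i^t,x_{-i}^t)$. Step 6 restores the rule.

\paragraph{Step 1: counting.} For large $k$ we have $B\le T^{1/60}$. Hence
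\[
r_{\min}=B^{25/2}T^{-1/4}\le K^{-6}/6 ,
\]
and there are at most $k\le B$ levels. The number of menu profiles is at most $CK^{13n}\le B$ at level $0$, and at most $CK^{4n}\le B$ later. Each level has at most $B+nB^5$ periods.

Since $\rho/r\le K^6$, every period satisfies $\rho^2\tau\le CB^9K^{24}/\delta^2\le CB^{21/2}/\delta^2$. Consequently
\begin{equation}\label{eq:budget}
\sum_{\text{periods}}\rho^2\tau\le CB^{33/2}/\delta^2=C\sqrt{T/B}.
\end{equation}
Moreover $\rho^2\ge\delta^2\ge\omega$. The levels therefore take at most $C\sqrt{T/B}/\delta^2<T$ rounds.

\paragraph{Step 2: tests are accurate.} In a test round, conditionally on the past,
\[
\E\|x^t-\tilde y\|^2\le C(q\rho^2+\omega)\le C\delta^2 .
\]
The summands of $\hat u_h(p)$ are bounded by $2L$ and have conditional variance at most $4L^2q/|\M_i|$. By Freedman's inequality, with probability at least $1-2e^{-k}$, the estimate $\hat u_h(p)$ is within $C\sqrt{kB/m}\le Cr^2B^{-7/2}$ of
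\[
\frac1\tau\sum_t\E[u_i(p,x_{-i}^t)\mid\text{past}].
\]
Let $P(\sigma)=\E[u_i(p,\tilde y_{-i})-u_i(c_i,\tilde y_{-i})]$ when each player uses its candidate independently with probability $\sigma$. This is a polynomial of degree at most $N-1<n$, and $P(1)=u_i(p,c_{-i})-u_i(c)$.

By~\eqref{eq:cross}, $\hat u_h(p)-\hat u_h(c_i)$ is within $C(r^2B^{-7/2}+\rho\delta)$ of $P(\sigma_h)$. Here $\rho\delta\le K^6r^2B^{-4}\le r^2B^{-7/2}$. Also $\sum_h|\gamma_h|\le CK^n=CB^{1/16}$. The error of the test is thus at most $Cr^2B^{-7/2+1/16}\le\iota/3$.

\paragraph{Step 3: menus contain approximate best responses.} Consider a level $l\ge1$ whose base point has $\Gap_i(z)\le8r^2$ for all $i$. This holds if the previous level succeeded. Put
\[
F_\theta(w)=u_i(w,z_{-i})+\langle\theta,w-z_i\rangle,\qquad h_\theta=\max_{\X_i}F_\theta-F_\theta .
\]
For $\|\theta\|\le K^3r$, the maximizer $p$ of $F_\theta$ is within $CK^3r\le\rho$ of $z_i$. It therefore lies in the learner's domain.

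Let $f_s$ be the conditional mean feedback function at the learner's $s$-th step. The other players' actions are within mean square $C\delta^2$ of $z_{-i}$. So by~\eqref{eq:cross} and strong concavity,
\[
f_s(w)-f_s(p)\le-h_\theta(w)+C\delta\|w-p\|\le-\tfrac12h_\theta(w)+C\delta^2 .
\]
Apply Lemma~\ref{lem:step} at $p^{[m]}$, and absorb the fluctuation of $\frac12h_\theta(\hat w_s)$ into the noise. That fluctuation is at most $\bar L\le\eta n_i\bar L\Phi_s$. We obtain
\[
\Phi_{s+1}+\tfrac12h_\theta(\hat w_s)\le\Phi_s+e_s+\Delta_s,\qquad e_s=C\Big(\delta^2+\frac{\sqrt{km}}s\Big),\qquad|\Delta_s|\le\frac{5\Phi_s}{16\sqrt{km}},
\]
where the $\Delta_s$ are martingale differences. Define
\[
W_s=\Phi_s+\tfrac12\sum_{s'<s}h_\theta(\hat w_{s'})+\sum_{s'=s}^me_{s'} .
\]
Then $W_{s+1}\le W_s\exp(\Delta_s/W_s)$. By Azuma's inequality, $W_s\le eW_1$ at all steps, outside probability $e^{-k}$. By Chernoff's bound, the period contains $m$ steps, outside probability $e^{-m/4}\le e^{-k}$. Since $W_1\le C(m\delta^2+\sqrt{km}\log m)$ and $\log m\le Ck$,
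\begin{equation}\label{eq:menu}
\frac1m\sum_{s\le m}h_\theta(\hat w_s)\le C\big(\delta^2+k^{3/2}/\sqrt m\big)\le(r/K)^2 .
\end{equation}
By convexity of $h_\theta$, the menu item obeys the same bound. Assume~\eqref{eq:menu} for all players and tilts. It has three consequences.

\textit{(A) If $x_i$ maximizes $F_{\theta'}$ for some $\|\theta'\|\le K^3r/2$, then some item $p_i$ has $\|p_i-x_i\|\le Cr/K$ and $h_{\theta'}(p_i)\le C(r/K)^2$.} Indeed, the item of the closest tilt satisfies
\[
\tfrac\beta2\|p_i-x_i\|^2\le h_{\theta'}(p_i)\le(r/K)^2+\sqrt n\,(r/K)\|p_i-x_i\| .
\]

\textit{(B) If $y\in\X$ and $\|y-z\|\le K^{5/2}r$, then some item $p_i$ has $\Gap_i(p_i,y_{-i})\le C(r/K)^2$.} Apply (A) to $x_i=b_i(y_{-i})$ and $\theta'=v_i(x_i,y_{-i})-v_i(x_i,z_{-i})$. The claim follows because the gradient of $u_i(\cdot,y_{-i})-F_{\theta'}$ is $2\ell$-Lipschitz and vanishes at $x_i$. In particular,
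\begin{equation}\label{eq:menugap}
\Gap_i(c)\le g_i(c)+r^2
\end{equation}
for every menu profile $c$ within $K^{5/2}r$ of $z$. At level $0$, \eqref{eq:menugap} holds for all menu profiles, by the choice of the net.

\textit{(C) Each period adds at most $C\rho^2\tau$ to $\Gamma$.} By~\eqref{eq:robust}, any advice $y$ given in this level has $\Gap_i(y)\le2h_0(y_i)+C\rho^2$. On the learner's domain, $h_0\le h_\theta+2\rho^2$. Each $y_i$ is the base point, a menu item or a probe, so~\eqref{eq:menu} gives the claim. At level $0$ the claim is immediate, since $\rho=1$.

\paragraph{Step 4: the searching players can solve their own game.} We prove the following claim.

\textit{Let $S$ be a set of players and $c_{-S}$ a profile of near items for the others. Suppose that $g_i(p_S,c_{-S})\le r^2$ for all $i\notin S$ and all menu profiles $p_S$. Then there are near items $p_S$ with $g_i(p_S,c_{-S})\le r^2/2$ for all $i\in S$.}

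We may assume that $S\ne\emptyset$. At level $0$, the concave game among $S$ with $c_{-S}$ fixed has an equilibrium. Rounding it to the net changes the gaps by at most $Cr^2/K$, which proves the claim.

At a later level we need an equilibrium of this game \textit{close to} $z_S$. By Lemma~\ref{lem:error}, the full game has an equilibrium $x^\star$ with $\|z-x^\star\|\le C_\G r\le Kr$. Let $\zeta^\star$ be the corresponding zero of $H$. Let $\mathcal D$ be the closed ball of radius $K^2r$ around $\zeta_S^\star$. For $\zeta_S\in\mathcal D$, put
\[
x=(\Pi\zeta_S,c_{-S}),\qquad\phi(\zeta_S)=\zeta_S-x_S-v_S(x).
\]
Thus $\phi$ is the normal map of the game among $S$. We have $\|x-z\|\le CK^2r$ and $\|\phi(\zeta_S^\star)\|\le CKr$.

For $i\in S$, the point $x_i$ maximizes $F_{\theta'}$ with $\theta'=\zeta_i-x_i-v_i(x_i,z_{-i})$. Since $H(\zeta^\star)=0$, this tilt has norm at most $CK^2r$. By (A), some menu profile $p_S$ is within $Cr/K$ of $x_S$. For $i\notin S$, the hypothesis and~\eqref{eq:menugap} give $\Gap_i(p_S,c_{-S})\le2r^2$. By Lemma~\ref{lem:basic},
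\[
\|c_i-b_i(x_{-i})\|\le Cr\qquad(i\notin S).
\]
Extend $\zeta_S$ to $\zeta\in\br^n$ by setting $\zeta_i=b_i(x_{-i})+v_i(b_i(x_{-i}),x_{-i})$ for $i\notin S$. Then $\|\Pi\zeta-x\|\le Cr$, and so
\begin{equation}\label{eq:lift}
\|H(\zeta)-(\phi(\zeta_S),0)\|\le Cr,\qquad\|\zeta-\zeta^\star\|\le CK^2r .
\end{equation}
As $K^2r\le K^{-4}\to0$, regularity and~\eqref{eq:lift} yield
\begin{equation}\label{eq:inject}
\|\phi(\zeta_S)-\phi(\zeta_S')\|\ge\tfrac\kappa2K^2r\qquad\text{whenever }\zeta_S,\zeta_S'\in\mathcal D\text{ and }\|\zeta_S-\zeta_S'\|=K^2r .
\end{equation}
On the sphere $\|\xi\|=K^2r$, concatenate the two homotopies
\[
\phi(\zeta_S^\star+\xi)-s\,\phi(\zeta_S^\star)\quad(0\le s\le1),\qquad
\phi(\zeta_S^\star+(1-s)\xi)-\phi(\zeta_S^\star-s\xi)\quad(0\le s\le\tfrac12).
\]
Neither vanishes, by~\eqref{eq:inject} and $\|\phi(\zeta_S^\star)\|\le CKr$. The final map is odd in $\xi$, so it has odd degree by Borsuk's theorem. Hence $\phi$ has a zero $\zeta_S\in\mathcal D$.

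At this zero, $x_i=b_i(x_{-i})$ for all $i\in S$. Also $\|H(\zeta)\|\le Cr$ by~\eqref{eq:lift}. Regularity gives $\|\zeta-\zeta^\star\|\le C_\G r$, and so $\|x_S-z_S\|\le C_\G r$. For $i\in S$, choose the item $p_i$ given by (B) with $y=x$. It is within $Cr/K$ of $x_i$, and hence near. By~\eqref{eq:robust}, $\Gap_i(p_S,c_{-S})\le C(r/K)^2\le r^2/2$. This proves the claim.

\paragraph{Step 5: the attempts are absorbed.} For this step, replace the outcome of any inaccurate test by the exact values $g_i(c)$. This changes the process only on the failure event of Step 2.

Consider attempt $a$, which starts from a profile $c$ of near items. Call a set $S$ \textit{closed} if $g_i(p_S,c_{-S})\le\vartheta_a+\iota/3$ for all $i\notin S$ and all menu profiles $p_S$. The set of all players is closed. While the searching set is not closed, each test enlarges it with conditional probability at least $1/B$, because there are at most $B$ menu profiles. The expected number of tests before it is first closed is thus at most $NB$. By Markov's inequality, it is closed at some point of the attempt with probability at least $\frac12$.

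Let $S$ be the first closed searching set. Since $\vartheta_a+\iota/3\le r^2$, Step 4 gives a profile $(p_S,c_{-S})$ of near items at which $g_i\le\vartheta_a+\iota/3$ for \textit{all} $i$. The final searching set contains $S$, and the players outside it still hold $c_i$. So the final draw produces this profile with probability at least $1/B$. If it does, every later estimate is at most $\vartheta_a+2\iota/3<\vartheta_{a+1}$, and nobody searches again in this level.

The probability that no attempt ends in this way is at most $(1-\frac1{2B})^{B^3}\le e^{-k}$. Otherwise the level ends at near items with $g_i\le r^2$ for all $i$. By~\eqref{eq:menugap}, they satisfy $\Gap_i\le2r^2$.

\paragraph{Step 6: conclusion.} Apply Steps 2--5 to level $0$, and in a regular game to each later level in turn. The total failure probability is at most $CB^7e^{-k}\le C/T$. Outside this event, (C) and~\eqref{eq:budget} give $\Gamma\le C\sqrt{T/B}\le c_0\sqrt T$ through the end of the levels considered.

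The true process agrees with the one we analyzed up to and including the round of its first defection. By Lemma~\ref{lem:shadow}(i), outside a further event of probability $C/T$, no defection occurs during these levels. The two processes then coincide, and the levels are successful.

\section{Proof of Theorems~\ref{thm:regular} and~\ref{thm:all}}
Distances and gaps are bounded, so early epochs can be absorbed into the constants. In epoch $k$, the numbers $B$ and $B(t)$ are within constant factors of each other. From one epoch to the next, $B$ does not decrease and at most doubles.

\paragraph{Theorem~\ref{thm:regular}.} Call an epoch \textit{good} if all its levels are successful, and let $z^k$ be the final base point of epoch $k$. The last level has $r<2r_{\min}$. So in a good epoch $\Gap_i(z^k)\le8r_{\min}^2$. By Lemma~\ref{lem:error}, $z^k$ is then within $C_\G r_{\min}$ of its nearest equilibrium $x^{\star,k}$.

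Suppose that epochs $k-1$ and $k$ are both good. In terms of the parameters of epoch $k$, we have $\Gap_i(z^{k-1})\le12r_{\min}^2$. At a level with $r\ge6r_{\min}$, a test of $z^{k-1}$ therefore gives
\[
\hat g_i\le r^2/3+\iota/3<r^2/2 .
\]
Nobody searches at such levels, which include level $0$, and all candidates stay at $z^{k-1}$. At most three levels remain, each with $\rho\le6K^4r_{\min}$. All advice from then on, and in particular $z^k$, is within $CK^4r_{\min}$ of $z^{k-1}$.

The equilibria are finite in number and $K^4r_{\min}\to0$. Hence, for large $k$, two consecutive good epochs have the same nearest equilibrium. By Lemma~\ref{lem:search}, all epochs from $k-1$ onward are good outside an event of probability $C/T$. It follows that $x^{\star,k}$ is almost surely eventually equal to some equilibrium $x^\star$, and that
\[
\E\|z^{k-1}-x^\star\|^2+\E\|z^k-x^\star\|^2\le C_\G r_{\min}^2 .
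\]

Now fix a round $t$ of epoch $k$. There are three cases.
\begin{itemize}
\item Round $t$ lies in a level with $r\ge6r_{\min}$. Outside probability $C/T$, at the start of the round nobody has defected and all base points and candidates equal $z^{k-1}$. On this event, which is determined by the past, the advice has conditional mean squared distance at most $Nq\rho^2=N\delta^2$ from $z^{k-1}$. By~\eqref{eq:follow}, $\E\|x^t-z^{k-1}\|^2\le C\delta^2$.
\item Round $t$ lies in one of the remaining levels. The same argument, with the bound on the advice above, gives $\E\|x^t-z^{k-1}\|^2\le CK^8r_{\min}^2$.
\item Round $t$ comes after the last level. Apply Lemma~\ref{lem:shadow}(ii) from the first such round, with $z=z^k$, $\varepsilon=8Nr_{\min}^2$, and $\mathcal A$ the event that epoch $k$ is good. This gives $\E\|x^t-z^k\|^2\le Cr_{\min}^2$.
\end{itemize}
Since $K^8r_{\min}^2\le B^{26}/\sqrt T$, the theorem follows.

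\paragraph{Theorem~\ref{thm:all}.} Let $t_0$ be the first round after level $0$, let $z$ be the base point at that time, and let $\mathcal A$ be the event that level $0$ is successful. Whatever feedback the advisers receive later, each level stays within its radius of its own base point. So for the rest of the epoch, each player's advice is within
\[
\sum_{l\ge1}K^42^{-l}K^{-6}=K^{-2}
\]
of $z_i$. On $\mathcal A$ this advice has gap at most $CK^{-2}$, since $\Gap$ is Lipschitz. Lemma~\ref{lem:shadow}(ii) with $\varepsilon=CK^{-2}$, together with Lemma~\ref{lem:search}, gives $\E\|x^t-z\|^2\le CK^{-2}$. Hence $\E\,\Gap(x^t)\le C/K$ for $t_0\le t<2T$. The final base point also satisfies $\E\,\Gap(z^k)\le CK^{-2}$.

It remains to treat the rounds of level $0$. There the advice equals $z^{k-1}$ except with probability $N(1/K+q)\le C/K$. Nobody has defected, outside probability $C/T$. By~\eqref{eq:follow} and the bound for the previous epoch,
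\[
\E\,\Gap(x^t)\le\E\,\Gap(z^{k-1})+C\big(1/K+\sqrt\omega+1/T\big)\le C/K .
\]
Since $K=B^{1/(16n)}$, the theorem follows.

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\paragraph{Part (a).} Let $a=t^{-1/4}/2$. Suppose that the sum is below $ta^2/32=\sqrt t/128$ both for $x^\star=0$ and for $x^\star=a$. All reward means lie in $[-\frac12,0]$. The Kullback--Leibler divergence between the two laws of the history is therefore at most
\[
\tfrac43\sum_{s\le t}\E_0\big(ax^s-a^2/2\big)^2\le ta^4=\tfrac1{16}.
\]
By Pinsker's inequality, their total variation distance is below $\frac14$. Now consider the event that at least half of the actions are at most $a/2$. By Markov's inequality, it has probability at least $\frac34$ when $x^\star=0$, and at most $\frac14$ when $x^\star=a$. This is a contradiction.

\paragraph{Part (b).} Let $d=n/2$. A discrete Brouwer function is a map $f:\{1,\ldots,M\}^d\to\{0,\pm e_1,\ldots,\pm e_d\}$ with two properties. The point $a+f(a)$ always lies in the grid, and grid points at $\ell_\infty$-distance $1$ never receive opposite nonzero vectors. Chen and Teng~\cite[Theorem~2.2]{CT} prove that, for large $M$, any randomized algorithm that finds a zero of every such $f$ needs at least $c_dM^{d-1}$ queries in expectation on some $f$, where $c_d>0$.

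Rescale the grid to $[0,1]^d$, with spacing $h=1/(M-1)$. Let $F$ be the multilinear interpolation of $a\mapsto a+hf(a)$. It maps the cube to itself, with a Lipschitz constant that depends only on $d$. Consider the game
\[
u_1=-\tfrac12\|x_1-x_2\|^2,\qquad u_2=-\tfrac12\|x_2-F(x_1)\|^2 .
\]
Its data, after rescaling to unit diameter, depend only on $d$. One round can be simulated with $2^d$ queries to $f$.

If the cell containing $x_1$ has no zero of $f$ among its vertices, then $\|F(x_1)-x_1\|_1=h$. In that case
\[
\Gap(x)\ge\tfrac14\|F(x_1)-x_1\|^2\ge h^2/(4d).
\]
Suppose that an algorithm had $\E\,\Gap(x^t)\le h^2/(8d)$ in all these games. It would find a zero with probability at least $\frac12$ using $2^dt$ queries. Independent repetitions would find one with at most $2^{d+1}t$ queries in expectation. This contradicts the Chen--Teng bound when $M=\lceil C_dt^{1/(d-1)}\rceil$ and $C_d$ is large. Some game therefore has
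\[
\E\,\Gap(x^t)>h^2/(8d)\ge c\,t^{-2/(d-1)}=c\,t^{-4/(n-2)} .
\]

\end{document}
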